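# Saddle Flow Dynamics Beyond the Strong Convexity Constant: Optimal Rates for Bilinearly Coupled Minimax Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— The guaranteed rate of a saddle flow is usually limited by the strong convexity constant $m_f$ of the objective. Liu, Mallada, Li and You proposed a flow intended to pass this limit on bilinearly coupled minimax problems. We show that their estimate fails whenever the coupling matrix has a kernel. The true limit of their flow is the strong convexity constant $\mu\ge m_f$ along that kernel, which can be positive for nonconvex objectives. We then construct an explicit, autonomous saddle flow that converges globally at rate $\sqrt{\mu l_f}$, where $l_f$ is the smoothness constant. Given a constant-factor preconditioner, its vector field is $O(l_f)$-Lipschitz, and both its rate and its overshoot are optimal up to absolute constants. The flow extends to nonconvex-nonconcave problems with a coupling matrix of any rank, down to the exact coupling strength at which stationary points can disappear.**

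## I. INTRODUCTION

A saddle flow descends the gradient of a function in some variables and ascends it in the others. Applied to a Lagrangian, it gives the primal-dual dynamics used in constrained optimization and network control.

Global exponential stability is well understood for an $m_f$-strongly convex objective $f$ and a full-row-rank constraint matrix $A$ [2], [3]. For a strongly convex-strongly concave function, the guaranteed rate is the smaller of the two curvature constants, and preconditioning brings the rate for a Lagrangian up to $m_f$ [4]. Exponential stability survives when only regularized objectives are strongly convex [5], or when strong convexity holds only along $\ker A$ [6]. These results are not accelerated.

Square-root dependence on the condition number $l_f/m_f$ is known for discrete-time methods [7], [8]. The dynamics in [9] reduce the gap like $e^{-\sqrt{m_f}\,t}$, using a gain that grows exponentially in time. These linear rates require strong convexity on the whole space. For consensus constraints, [10] needs it only along the constraint set, but uses approximate projections whose error is polynomially small in the condition number.

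Our starting point is Liu, Mallada, Li and You [1], who combine a change of variables with a proximal step. Their Theorem 2 and Corollary 3 assert a rate above $m_f$. As Section V shows, that estimate is incorrect when $\ker A\neq\{0\}$. We determine how fast their flow can be, and then construct a faster one. Since rescaling time changes any rate, we also track the Lipschitz constant of the vector field.

The contributions are the following.

(i) We replace [1, Theorem 2] with an estimate that allows nonconvex $f$ and reaches every rate below $\mu$. No parameter choice guarantees more than $\mu$.

(ii) We give an explicit saddle flow with rate $\sqrt{\mu l_f}$ under the same weak hypothesis. Its analysis raises the rate for general strongly convex-strongly concave functions from the minimum of the two curvature constants to the order of their geometric mean.

(iii) We prove matching limits on the rate and the overshoot, up to absolute constants.

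(iv) We extend both flows to nonconvex-nonconcave problems under a sharp coupling condition.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $P$ is the orthogonal projector onto $\ker A$, and $Q=I-P$. The *saddle field* of a function $S(u,p)$ is $\Phi_S=(\nabla_uS,-\nabla_pS)$, and its *saddle flow* is $\dot w=-\Phi_S(w)$.

## II. PROBLEM AND RESULT

### A. Problem Statement

For $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, consider

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ L(x,y):=f(x)+y^T(Ax-b).\tag{1}$$

We seek a stationary point $(x_\star,y_\star)$ of $L$. The factor $\eta$ that multiplies the coupling in [1] can be absorbed into $y$ and the parameters below, so we set it to one.

### B. Algorithm

Fix $\alpha>0$ and an invertible $B\in\mathbb R^{m\times m}$. We use the change of variables of [1]:

$$y=B^{-1}p,\qquad x=u-\alpha A^Ty,\qquad \bar L(u,p):=L(x,y).\tag{2}$$

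The algorithm of [1], with parameter $\rho>0$, is

$$(\dot u,\dot v)=-\Phi_{\tilde L}(u,v),\qquad \tilde L(u,v):=\max_p\Big\{\bar L(u,p)-\frac\rho2\|p-v\|^2\Big\}.\tag{3}$$

Our algorithm replaces the inner maximization with two linear filters. With $x,y$ given by (2) and gains $k,\rho>0$, it reads

$$\begin{aligned}
\dot u&=-\nabla f(x)-A^Ty+k(u-\hat u),\\
\dot p&=B^{-T}\big[Ax-b-\alpha A(\nabla f(x)+A^Ty)\big]+k(p-\hat p),\\
\dot{\hat u}&=\rho(u-\hat u),\qquad \dot{\hat p}=\rho(p-\hat p).
\end{aligned}\tag{4}$$

This is again a saddle flow. In the variables $(u',p')=\sqrt{k/\rho}\,(\hat u,\hat p)$, it descends in $(u,p')$ and ascends in $(p,u')$ on

$$\bar L(u,p)-\tfrac12\|\sqrt k\,u-\sqrt\rho\,u'\|^2+\tfrac12\|\sqrt k\,p-\sqrt\rho\,p'\|^2 .$$

### C. Main Result

**Assumption 1.** *$f\in\mathcal C^2$ and $-l_fI\preceq\nabla^2f\preceq l_fI$. For some $\mu\in(0,l_f]$, we have $h^T\nabla^2f(x)h\ge\mu\|h\|^2$ for all $x\in\mathbb R^n$ and $h\in\ker A$.*

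**Assumption 2.** *$A$ has full row rank.*

The objectives of [1] satisfy Assumption 1 with some $\mu\ge m_f$, and $\mu/m_f$ can be arbitrarily large. Assumption 1 does not imply convexity of $f$.

Under these assumptions, $f$ has a unique minimizer $x_\star$ on $\{Ax=b\}$, with a unique multiplier $y_\star$. This pair is the only stationary point of $L$. Let $w_\star=(u_\star,p_\star)$ correspond to it under (2).

We choose $\alpha$ and $B$, and constants $\gamma>0$ and $\chi\ge1$, so that

$$\alpha\le\frac1{2l_f},\qquad \gamma B^TB\preceq\alpha AA^T\preceq\chi\gamma B^TB,\qquad\text{and set}\quad\mu_0:=(1-\alpha l_f)\mu .\tag{5}$$

Rescaling $B$ gives any desired $\gamma$ without changing $\chi$. The first result concerns the flow of [1].

**Theorem 1** (Rate of the Proximal Flow)**.** *Let Assumptions 1 and 2 and (5) hold. If*

$$c:=\min\Big\{\mu_0-\frac{\rho}{\alpha\gamma},\ \frac{\gamma\rho}{\gamma+\rho}\Big\}>0,\tag{6}$$

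*then every solution $w=(u,v)$ of (3) satisfies $\|w(t)-w_\star\|\le e^{-ct}\|w(0)-w_\star\|$.*

For $\varepsilon\in(0,1)$, the choice $\alpha=\varepsilon/(2l_f)$, $\rho=\mu$, $\gamma=4l_f/\varepsilon^2$ gives $c=(1-\varepsilon)\mu$. By Section V-A, no rate above $\mu$ can be guaranteed when $m<n$. The supremum of the rates guaranteed by (3) is then exactly $\mu$.

Our main theorem passes this limit.

**Theorem 2** (Accelerated Convergence)**.** *Let Assumptions 1 and 2 and (5) hold. Given any $c\ge2\mu_0$, choose*

$$\rho=\frac{2c^2}{\mu_0},\qquad k=\rho-3c+\mu_0,\qquad \gamma\ge\max\Big\{\frac4\alpha,\,8\rho\Big\}.\tag{7}$$

*Then every solution $\omega=(u,p,\hat u,\hat p)$ of (4) satisfies, with $\omega_\star=(w_\star,w_\star)$,*

$$\|\omega(t)-\omega_\star\|\le\frac{42\,c}{\mu_0}\,e^{-ct}\,\|\omega(0)-\omega_\star\|.\tag{8}$$

*The vector field of (4) is $4\chi\gamma$-Lipschitz.*

**Corollary 3.** *With $\alpha=1/(2l_f)$ and $\gamma=32l_f$, the flow (4) attains every rate $c\in[\mu,\sqrt{\mu l_f}]$, with prefactor $84c/\mu$ and Lipschitz constant at most $128\chi l_f$.*

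Indeed, here $\mu_0=\mu/2$ and $\rho\le4l_f$, so (7) holds.

**Remark 1.** Written in terms of $y$, the flow uses $B$ only through $(B^TB)^{-1}$. A scalar $B$ gives $\chi=\kappa_A$, the condition number of $AA^T$. A Chebyshev polynomial in $AA^T$ of degree at most $\lceil\sqrt{\kappa_A}\rceil$ gives $\chi\le19/11$ [7, Section 6.3]. The flow never uses the projector $P$, which would reduce (1) to an unconstrained problem.

To state optimality, consider all flows in any finite dimension of the form

$$\dot\omega=m_0-M_0\omega-M_1\nabla f(M_2\omega).\tag{9}$$

The coefficients may depend arbitrarily on $A,b,\mu,l_f$, but not otherwise on $f$. This class contains (4), as well as flows that use $P$.

**Theorem 4** (Optimality)**.** *Let Assumption 2 hold with $m<n$. Suppose that, for every $f$ satisfying Assumption 1, the field (9) is $\Lambda$-Lipschitz and has an equilibrium $\omega_\star$ with $M_2\omega_\star=x_\star$. Suppose also that all solutions obey $\|\omega(t)-\omega_\star\|\le Ce^{-ct}\|\omega(0)-\omega_\star\|$, where $c>0$. Then*

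$$\frac c\Lambda\le\min\Big\{C\,\frac{\mu}{l_f},\ 16\sqrt{\frac\mu{l_f}}\Big\}.$$

The proof is in Appendix A. For bounded $\chi$ and every $C\ge84$, Corollary 3 matches this bound up to an absolute factor. In particular, an estimate with prefactor one, as in [1], cannot give acceleration within this class.

## III. ALGORITHM DEVELOPMENT AND ANALYSIS

The function $\bar L$ need not be convex in $u$. We first show that it is strongly convex along a tilted subspace, which appears only in the proofs. Theorems 1 and 2 both follow from this property.

### A. Change-of-Variable Conditioning

Let $\mathcal H(u,p)$ denote the second derivative of $\bar L$, at an arbitrary base point, in the direction $(u,p)$. Let $(x,y)$ be the image of this direction under (2), and put $q=\alpha A^Ty$, so that $x=u-q$. With $H$ the Hessian of $f$ at the base point,

$$\mathcal H(u,p)=x^THx+2\alpha^{-1}q^Tx.\tag{10}$$

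**Lemma 5.** *Under Assumptions 1 and 2 and (5), there is a matrix $K\in\mathbb R^{m\times n}$ such that, at every base point and for all $u,p$,*

$$\mathcal H(u,p)\le\alpha^{-1}\|u\|^2-\gamma\|p\|^2,\qquad \mathcal H(u,Ku)\ge\mu_0\|u\|^2.\tag{11}$$

*Proof.* Since $H\preceq\alpha^{-1}I$, (10) is at most $\alpha^{-1}(\|u\|^2-\|q\|^2)$. By (5), $\alpha^{-1}\|q\|^2\ge\gamma\|p\|^2$. This gives the first inequality.

Put $\vartheta=\alpha l_f\le\frac12$ and $\tau=\alpha\mu\le\vartheta$, and define

$$K=\frac1{\alpha(1+\tau)}B(AA^T)^{-1}A.$$

For $p=Ku$ we have $q=Qu/(1+\tau)$ and $x=x_0+\tau q$, where $x_0=Pu$ is orthogonal to $q$. Therefore

$$\begin{aligned}
\mathcal H(u,Ku)&\ge\mu\|x_0\|^2-2l_f\tau\|x_0\|\|q\|+(2\tau/\alpha-l_f\tau^2)\|q\|^2\\
&\ge\mu\big[\|x_0\|^2-2\vartheta\|x_0\|\|q\|+(2-\vartheta^2)\|q\|^2\big]\\
&\ge(1-\vartheta)\mu\big[\|x_0\|^2+(2+\vartheta)\|q\|^2\big].
\end{aligned}$$

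Finally, $\|u\|^2=\|x_0\|^2+(1+\tau)^2\|q\|^2$ and $(1+\tau)^2\le2+\vartheta$. ∎

Setting $p=Ku$ and comparing the two inequalities in (11) gives

$$\|K\|^2\le\frac1{\alpha\gamma}.\tag{12}$$

A saddle flow is a gradient flow for an indefinite bilinear form. We may therefore analyze it in any splitting that is orthogonal for that form. Nonstandard inner products were used in a related way for linear saddle systems by Bramble and Pasciak [11].

**Lemma 6.** *Suppose (11) holds and $\gamma\ge4/\alpha$. There is an inner product on $\mathbb R^{n+m}$, with norm $\|\cdot\|_K$, and an orthogonal splitting $w=\xi+r\in X\oplus Y$, in which:*

1) *$\bar L$ is $\mu_0$-strongly convex in $\xi$ and $\gamma$-strongly concave in $r$;*
2) *the original field $\Phi_{\bar L}$ equals $\nabla_\xi\bar L-\nabla_r\bar L$;*
3) *$\frac13\|w\|^2\le\|w\|_K^2\le3\|w\|^2$.*

*Proof.* Define

$$[(u,p),(u',p')]=u^Tu'-p^Tp',\qquad X=\{(u,Ku)\},\qquad Y=\{(K^Tp,p)\}.$$

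Then $[\xi,r]=0$ for $\xi\in X$ and $r\in Y$. By (12), $\|K\|\le\frac12$, so the form is positive definite on $X$ and negative definite on $Y$. Hence $X\oplus Y=\mathbb R^{n+m}$, and

$$\langle\xi+r,\xi'+r'\rangle_K:=[\xi,\xi']-[r,r']$$

is an inner product.

For $\xi=(u,Ku)$ and $r=(K^Tp,p)$, (11) gives

$$\mathcal H(\xi)\ge\mu_0\|u\|^2\ge\mu_0\|\xi\|_K^2,\qquad \mathcal H(r)\le\gamma\|K^Tp\|^2-\gamma\|p\|^2=-\gamma\|r\|_K^2 .$$

This proves 1).

The saddle field satisfies $[\Phi_{\bar L}(w),h]=D\bar L(w)h$ for every $h$. Taking $h\in X$ and then $h\in Y$ proves 2).

A singular value decomposition of $K$ reduces 3) to scalar $u,p$ and $K=\sigma\in[0,\frac12]$. For $w=(u+\sigma p,\sigma u+p)$, we have $\|w\|_K^2=(1-\sigma^2)(u^2+p^2)$. Meanwhile, $\|w\|^2$ lies between $(1-\sigma)^2(u^2+p^2)$ and $(1+\sigma)^2(u^2+p^2)$. Since $(1+\sigma)/(1-\sigma)\le3$, the claim follows. ∎

### B. Proximal Regularization

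We use the following known estimate.

**Lemma 7** ([4, Corollary 15])**.** *Let $S$ have a Lipschitz gradient and be $c_1$-strongly convex-$c_2$-strongly concave. Then $S$ has a unique saddle point $w_\star$, and its saddle flow satisfies $\|w(t)-w_\star\|\le e^{-\min\{c_1,c_2\}t}\|w(0)-w_\star\|$.*

*Proof of Theorem 1.* By (11), $\bar L$ is $\gamma$-strongly concave in $p$. Its gradient is Lipschitz, so the maximizer $p^\star(u,v)$ in (3) is unique and Lipschitz. By Danskin's theorem, $\tilde L$ has the Lipschitz gradient $(\nabla_u\bar L(u,p^\star),\rho(p^\star-v))$. This gradient vanishes exactly when $(u,v)$ is a stationary point of $\bar L$.

Substituting $p=Ku+\pi$ in (3) gives

$$\tilde L(u,v)=\max_\pi\Big\{\bar L(u,Ku+\pi)-\frac\rho2\|Ku+\pi-v\|^2\Big\}.$$

By (11) and (12), each function in braces is strongly convex in $u$ with constant $\mu_0-\rho/(\alpha\gamma)$. The same holds for their maximum.

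The function $-\tilde L(u,\cdot)$ is a Moreau envelope of a $\gamma$-strongly convex function, so it is $\gamma\rho/(\gamma+\rho)$-strongly convex. Lemma 7 completes the proof. ∎

### C. Convergence Analysis

With $w=(u,p)$, $z=(\hat u,\hat p)$ and $S=\bar L$, the flow (4) is

$$\dot w=-\Phi_S(w)+k(w-z),\qquad \dot z=\rho(w-z).\tag{13}$$

The next lemma accelerates Lemma 7 and needs no bilinear structure.

**Lemma 8.** *Let $S(\xi,r)$, defined on a product of Euclidean spaces, have a Lipschitz gradient and be $\mu_0$-strongly convex-$\gamma$-strongly concave, with saddle point $w_\star$. Let $c\ge2\mu_0$, $\rho=2c^2/\mu_0$, $k=\rho-3c+\mu_0$ and $\gamma\ge8\rho$. Then every solution $\omega=(w,z)$ of (13) satisfies*

$$\|\omega(t)-\omega_\star\|\le\frac{14\,c}{\mu_0}\,e^{-ct}\,\|\omega(0)-\omega_\star\|,\qquad\omega_\star=(w_\star,w_\star).$$

*In particular, the rate $c=\frac14\sqrt{\mu_0\gamma}$ is attained whenever $\gamma\ge64\mu_0$.*

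Several ingredients come from earlier work. For pure minimization, (13) is a first-order form of Hessian-driven damping [12], and the tuning is a continuous analogue of triple momentum [13]. Averaging an inequality over the past is the idea behind Zames–Falb multipliers [14]. The function $V$ below is a partial conjugate. Kovalev and Gasnikov [15] used partial conjugation to reach the geometric mean with a nested discrete-time method.

*Proof.* Translate so that $w_\star=0$ and $S(0)=0$. Dividing $S$ by $\rho$ and rescaling time, we may assume $\rho=1$. With $\theta:=\mu_0/c\le\frac12$, we then have

$$c=\frac\theta2,\qquad\mu_0=\frac{\theta^2}2,\qquad a:=1-k=\frac{3\theta-\theta^2}2,\qquad\gamma\ge8 .$$

*Step 1: a two-point inequality.* Define

$$S_0=S-\frac{\mu_0}2\|\xi\|^2,\qquad \phi=\nabla_\xi S_0,\qquad\psi=-\nabla_rS_0,\qquad V=S_0+\langle\psi,r\rangle .$$

All four vanish at the origin. Let primes denote values at a second point $w'$. Convexity in $\xi$ and strong concavity in $r$ give

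$$\begin{aligned}
S_0(\xi,r)&\le S_0(\xi',r)+\langle\phi,\xi-\xi'\rangle,\\
S_0(\xi',r)&\le S_0(\xi',r')-\langle\psi',r-r'\rangle-4\|r-r'\|^2.
\end{aligned}$$

Adding them yields

$$V-V'\le\langle\phi,\xi-\xi'\rangle+\langle\psi-\psi',r\rangle-4\|r-r'\|^2.\tag{14}$$

Taking $w=0$ shows that $V(w')\ge4\|r'\|^2$ for every $w'$.

*Step 2: averaging over the past.* For a signal $F$ along the trajectory, write

$$\bar F(t)=\int_0^te^{t'-t}F(t')\,dt',\qquad \mathcal DF=\dot F+\theta F .$$

Then $\dot{\bar F}=F-\bar F$ and $\mathcal D\bar F=F-(1-\theta)\bar F$. Put

$$s=\mathcal D\bar\xi,\qquad h=r-\bar r,\qquad j=\bar\psi .$$

Let $\pi_t$ be the probability measure with weight $e^{t'-t}dt'$ at $w(t')$, for $0\le t'\le t$, and mass $e^{-t}$ at the origin. Take $w=w(t)$ in (14) and integrate in $w'$ against $(1-\theta)\pi_t+\theta\delta_0$. Jensen's inequality for $\pi_t$ gives

$$\mathcal D\bar V\le\langle\phi,s\rangle+\langle\mathcal Dj,r\rangle-4(1-\theta)\|h\|^2.\tag{15}$$

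Since $z=\bar w+e^{-t}z(0)$, the flow reads $\dot w=-\Phi_S(w)+k(w-\bar w)+d$, where $d=(d_1,d_2)=-ke^{-t}z(0)$. Using $k-1+\theta=-\frac\theta2(1-\theta)$, we obtain

$$\dot s=-\phi-\tfrac\theta2s+d_1,\qquad \dot h=-\psi-ah+d_2,\qquad \tfrac{d}{dt}j=\psi-j.\tag{16}$$

*Step 3: the energy.* Define

$$E=\bar V+\tfrac12\|s\|^2+\tfrac12\|h\|^2+\|h+j\|^2-\langle j,\bar r\rangle .$$

Step 1 and Jensen's inequality give $\bar V\ge4\|\bar r\|^2$. We also have

$$|\langle j,\bar r\rangle|\le\tfrac16\|j\|^2+\tfrac32\|\bar r\|^2,\qquad \|j\|^2\le\tfrac32\|h\|^2+3\|h+j\|^2 .$$

Consequently,

$$E\ge\tfrac12\|s\|^2+\tfrac14\|h\|^2+\tfrac12\|h+j\|^2+\tfrac52\|\bar r\|^2.\tag{17}$$

From (16) and $\dot{\bar r}=h$,

$$\begin{aligned}
\mathcal D\tfrac12\|s\|^2&=-\langle\phi,s\rangle+\langle d_1,s\rangle,\\
\mathcal D\tfrac12\|h\|^2&=-\langle\psi,h\rangle-(a-\tfrac\theta2)\|h\|^2+\langle d_2,h\rangle,\\
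\mathcal D\|h+j\|^2&=-(2a-\theta)\|h\|^2-2(1+a-\theta)\langle h,j\rangle-(2-\theta)\|j\|^2+2\langle d_2,h+j\rangle,\\
-\mathcal D\langle j,\bar r\rangle&=-\langle\mathcal Dj,r\rangle+\langle\psi,h\rangle-(2-\theta)\langle h,j\rangle .
\end{aligned}$$

Adding these identities to (15) cancels the terms containing $\phi$, $\psi$ and $\mathcal Dj$, and leaves

$$\begin{aligned}
\mathcal DE\le{}&-\big(4-\theta-\tfrac32\theta^2\big)\|h\|^2-(4-\theta^2)\langle h,j\rangle-(2-\theta)\|j\|^2\\
&+\langle d_1,s\rangle+\langle d_2,h+2(h+j)\rangle .
\end{aligned}$$

The first line is at most $-3\|h\|^2+4\|h\|\|j\|-\frac32\|j\|^2$, which is nonpositive. By (17) and Cauchy–Schwarz, the second is at most $\|d\|\sqrt{14E}$. Since $0<k<1$,

$$\dot E+\theta E\le4e^{-t}\|z(0)\|\sqrt E .$$

*Step 4: the decay estimate.* We have $E(0)\le\frac32\|w(0)\|^2$ and $1-\theta/2\ge\frac34$. Integrating the last inequality gives

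$$e^{\theta t/2}\sqrt{E(t)}\le\sqrt{3/2}\,\|w(0)\|+\tfrac83\|z(0)\|\le3\|\omega(0)\| .$$

Put $R=e^{-\theta t/2}\|\omega(0)\|$. By (17),

$$\|s\|\le3\sqrt2R,\qquad\|h\|\le6R,\qquad\|\bar r\|\le2R .$$

Thus $\|r\|\le4R/\theta$ and $\|\bar r\|\le R/\theta$. Solving $\mathcal D\bar\xi=s$ with $\bar\xi(0)=0$ gives $\|\bar\xi\|\le6\sqrt2R/\theta$. The same bound holds for $\xi=s+(1-\theta)\bar\xi$.

Hence $\|(w,\bar w)\|\le\sqrt{161}\,R/\theta\le13R/\theta$. Finally, $\|z-\bar w\|\le R$, so $\|\omega(t)\|\le14R/\theta$. ∎

**Remark 2.** The exponent in Lemma 8 is exact. For $S=\frac{\mu_0}2\|\xi\|^2-\frac\gamma2\|r\|^2$, the $\xi$-modes of (13) are $e^{-ct}$ and $e^{-2ct}$.

*Proof of Theorem 2.* By Lemmas 5 and 6, Lemma 8 applies to (4) in the norm $\|\cdot\|_K$. Returning to the Euclidean norm costs a factor of $3$, which gives (8).

For the Lipschitz constant, insert $H\succeq-(2\alpha)^{-1}I$ into (10):

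$$\mathcal H(u,p)\ge\alpha^{-1}\big(-\tfrac12\|u\|^2+3q^Tu-\tfrac52\|q\|^2\big)\ge-\alpha^{-1}\big(5\|u\|^2+3\|q\|^2\big).$$

By (5) and (7), this is at least $-3\chi\gamma\|(u,p)\|^2$. Together with (11), it shows that $\Phi_{\bar L}$ is $3\chi\gamma$-Lipschitz. The remaining linear part of (13) has norm at most $2\rho\le\gamma/4$. ∎

## IV. EXTENSION TO NONCONVEX-NONCONCAVE MINIMAX PROBLEMS

Now let

$$L(x,y)=f(x)+y^TAx-g(y),\tag{18}$$

where $A\ne0$ has any rank. Let $\underline\sigma$ be the smallest nonzero eigenvalue of $AA^T$. The definitions (2) and (3) are unchanged, and $\nabla g(y)$ replaces $b$ in (4).

**Assumption 3.** *$f,g\in\mathcal C^2$ satisfy*

$$-\delta_fI\preceq\nabla^2f\preceq l_fI,\qquad-\delta_gI\preceq\nabla^2g\preceq l_gI,$$

*with $0\le\delta_f\le l_f$ and $0\le\delta_g\le l_g$. Moreover, $f$ is $\mu_f$-strongly convex along $\ker A$ and $g$ is $\mu_g$-strongly convex along $\ker A^T$, in the sense of Assumption 1, with $\mu_f\in(0,l_f]$ and $\mu_g\in(0,l_g]$.*

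If a kernel is trivial, the corresponding condition is empty, and we take $\mu_f=l_f$ or $\mu_g=l_g$. Define

$$\sigma_\star=l_fl_g\max\Big\{\frac{\delta_f}{\mu_f},\frac{\delta_g}{\mu_g}\Big\},\qquad
\mu=\frac{\underline\sigma\mu_f-\delta_fl_fl_g}{\underline\sigma+l_fl_g},\qquad
\nu=\frac{\underline\sigma\mu_g-\delta_gl_fl_g}{\underline\sigma+l_fl_g}.$$

**Lemma 9.** *If Assumption 3 holds and $\underline\sigma>\sigma_\star$, then $\mu,\nu>0$ and*

$$\nabla^2f+A^TA/l_g\succeq\mu I,\qquad\nabla^2g+AA^T/l_f\succeq\nu I.\tag{19}$$

The proof is in Appendix B. Conditions resembling (19) appear in [5] for convex-concave problems. They also resemble interaction dominance [16], where a proximal parameter is added to the denominators.

**Theorem 10.** *Let Assumption 3 hold and $\underline\sigma>\sigma_\star$. Then $L$ has exactly one stationary point. Set $\alpha=1/l_f$ and $\mu_0=\mu/9$, and choose an invertible $B$ with*

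$$\gamma B^TB\preceq\nabla^2g(y)+AA^T/l_f\quad\text{for all }y,$$

*for instance $B=\sqrt{\nu/\gamma}\,I$. Then:*

1) *under (6), the flow (3) satisfies the estimate of Theorem 1;*
2) *for $c\ge2\mu_0$ and under (7), the flow (4) satisfies (8).*

*Conversely, whenever $0<\underline\sigma\le\sigma_\star$, some problem with these constants has no stationary point.*

*Proof.* The convergence proofs in Section III use only (11) and Lipschitz continuity of $\nabla\bar L$. Existence and uniqueness of the stationary point also follow from (11), by Lemma 6 with any $\gamma\ge4/\alpha$. It therefore suffices to verify (11).

With $G$ the Hessian of $g$ at the base point,

$$\mathcal H(u,p)=x^THx+2y^TAx-y^TGy\le l_f\|u\|^2-y^T(G+AA^T/l_f)y .$$

This gives the first inequality in (11).

For the second, let $\tau=\mu/(2l_f)\le\frac12$ and

$$K=B\big(l_gI+(1+\tau)\alpha AA^T\big)^{-1}A .$$

For $p=Ku$, the vector $x_0=u-(1+\tau)q$ satisfies $Ax_0=l_gy$ and $x=x_0+\tau q$. Hence

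$$\begin{aligned}
2y^TAx-y^TGy&\ge\|Ax_0\|^2/l_g+\mu\|q\|^2,\\
x^THx&\ge x_0^THx_0-\mu\|x_0\|\|q\|-\tfrac\mu4\|q\|^2 .
\end{aligned}$$

Adding and using (19),

$$\mathcal H(u,Ku)\ge\mu\big(\|x_0\|^2-\|x_0\|\|q\|+\tfrac34\|q\|^2\big)\ge\frac\mu9\big(\|x_0\|+\tfrac32\|q\|\big)^2\ge\frac\mu9\|u\|^2 .$$

The middle inequality is equivalent to $(4\|x_0\|-3\|q\|)^2\ge0$. The converse is proved in Section V-B. ∎

**Remark 3.** For invertible $A$, the condition is $\underline\sigma>\max\{\delta_fl_g,\delta_gl_f\}$. Unlike [1, Theorem 10], it places no restriction on the condition number of $A$.

**Remark 4.** Suppose $A$ has full row rank and $\underline\sigma\ge2\max\{\sigma_\star,l_fl_g\}$. Then $\mu\ge\mu_f/3$ and $\pm G\preceq AA^T/(2l_f)$. Any $B$ with $\gamma B^TB\preceq AA^T/(2l_f)\preceq\chi\gamma B^TB$ is therefore admissible, and the formula for $\mathcal H$ shows that (4) is $O(\chi\gamma)$-Lipschitz. The rate $\sqrt{\mu_fl_f}$ is thus attained with an $O(\chi l_f)$-Lipschitz field, as in Corollary 3. Outside this regime we do not claim that the ratio $c/\Lambda$ is optimal.

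## V. TIGHTNESS EXAMPLES

### A. The Limit of the Proximal Flow

Let $m<n$ and $f(x)=\frac\mu2\|x\|^2$ in (1). In (3), $\dot u=-\nabla f(x)-A^Ty$, with $x,y$ evaluated at $(u,p^\star)$. Since $PA^T=0$ and $Px=Pu$,

$$P\dot u=-\mu Pu$$

for every $\alpha$, $B$ and $\rho$. So no rate above $\mu$ holds, with any prefactor.

Here $m_f=\mu$, whereas [1, Theorem 2] gives $c>m_f$ for the parameters in its Remark 1. The gap lies in inequality (15a) of [1]. It bounds a matrix of rank at most $m$ from below by a positive multiple of $I_n$.

The same computation with $f=-\frac{\delta_f}2\|x\|^2$ gives divergence. Thus [1, Theorem 10] also needs a hypothesis along $\ker A$.

### B. The Coupling Threshold

Let $0<\underline\sigma\le\sigma_\star$. Exchanging the players if necessary, assume $\underline\sigma\le l_fl_g\delta_f/\mu_f$.

Take $A=[\,0\ \ \sqrt{\underline\sigma}\,]$. Rotate $\operatorname{diag}(l_f,-\delta_f)$ into a symmetric matrix $H$ with $H_{11}=\mu_f$, and put $G=\underline\sigma\mu_f/(\delta_fl_f)\in(0,l_g]$. Then

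$$\det(H+A^TA/G)=-\delta_fl_f+\mu_f\underline\sigma/G=0 .$$

Choose $h\ne0$ in the kernel of this symmetric matrix. The functions $f=\frac12x^THx+h^Tx$ and $g=\frac12Gy^2$ satisfy Assumption 3. A stationary point would solve $(H+A^TA/G)x=-h$, which is impossible.

## VI. CONCLUSION

The rate of a saddle flow on (1) is governed by the curvature $\mu$ along the kernel of the coupling matrix. The proximal flow of [1] approaches the rate $\mu$ and cannot guarantee more. Replacing its inner maximization with two filters gives the rate $\sqrt{\mu l_f}$, with an optimal trade-off between rate and overshoot up to constants. Both flows converge on nonconvex-nonconcave problems throughout the sharp range $\underline\sigma>\sigma_\star$. The results concern continuous time, and the absolute constants have not been optimized.

## REFERENCES

[1] Y. Liu, E. Mallada, Z. Li, and P. You, "Accelerated saddle flow dynamics for bilinearly coupled minimax problems," 2024. Numbering refers to the manuscript version.

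[2] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, 2019.

[3] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Autom. Control*, 2019.

[4] P. You, Y. Liu, and E. Mallada, "A function-centric analysis of saddle flow dynamics: Stability and algorithm design," arXiv:2409.05290.

[5] L. Chen and J. Wei, "Transformed primal-dual methods for nonlinear saddle point systems," *J. Numer. Math.*, 2023.

[6] M. Li and M. Nagahara, "Exponential convergence of augmented primal-dual gradient algorithms for partially strongly convex functions," arXiv:2410.02192.

[7] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," *AISTATS*, 2022.

[8] L. Chen and J. Wei, "Accelerated transformed primal dual methods for smooth convex optimization problems with affine equality constraints," arXiv:2611.17026.

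[9] Y. Zhang, Y. Xiao, and X. He, "Accelerated primal-dual dynamics and algorithms for strongly convex-concave bilinear saddle point problems," arXiv:2610.29723.

[10] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," *J. Mach. Learn. Res.*, 2023.

[11] J. H. Bramble and J. E. Pasciak, "A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems," *Math. Comp.*, 1988.

[12] F. Alvarez, H. Attouch, J. Bolte, and P. Redont, "A second-order gradient-like dissipative dynamical system with Hessian-driven damping," *J. Math. Pures Appl.*, 2002.

[13] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, 2018.

[14] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

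[15] D. Kovalev and A. Gasnikov, "The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization," *NeurIPS*, 2022.

[16] B. Grimmer, H. Lu, P. Worah, and V. Mirrokni, "The landscape of the proximal point method for nonconvex–nonconcave minimax optimization," *Math. Program.*, 2023.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] M. Muehlebach and M. I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," *ICML*, 2020.

[19] H. Mohammadi, S. Samuelson, and M. R. Jovanović, "Transient growth of accelerated optimization algorithms," *IEEE Trans. Autom. Control*, 2023.

## APPENDIX

### A. Proof of Theorem 4

The second bound adapts the classical Chebyshev argument [17]. Continuous-time lower bounds under a different normalization appear in [18]. Transient growth of accelerated methods is studied in [19].

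Take $f(x)=\frac\lambda2\|x-x_0\|^2$ with $Ax_0=b$ and $\lambda\in[\mu,l_f]$. Then $x_\star=x_0$ and $\nabla f(x_\star)=0$, so $M_0\omega_\star=m_0$. Two distinct feasible points $x_0$ give distinct equilibria. Hence there is a unit vector $v$ with $M_0v=0$.

Put $G_\lambda=M_0+\lambda M_1M_2$. For $\lambda\in[\mu,l_f]$, the hypotheses give

$$\|G_\lambda\|\le\Lambda,\qquad\|e^{-tG_\lambda}\|\le Ce^{-ct}.$$

In particular, $c\le\Lambda$ and $\|G_\mu^{-1}\|=\|\int_0^\infty e^{-tG_\mu}dt\|\le C/c$. Since $G_\mu v=(\mu/l_f)G_{l_f}v$,

$$1=\|v\|\le\frac Cc\cdot\frac\mu{l_f}\,\Lambda .$$

This is the first bound.

Let $\kappa=l_f/\mu$. If $\kappa=1$, the second bound follows from $c\le\Lambda$, so assume $\kappa>1$. For $N\ge1$, set $t=N/(e^2\Lambda)$ and

$$\varphi_N(\lambda)=\sum_{i=0}^N\frac{v^T(-tG_\lambda)^iv}{i!}.$$

This polynomial has degree at most $N$, and $\varphi_N(0)=1$. For $\lambda\in[\mu,l_f]$, the omitted tail of the exponential series has norm at most

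$$\sum_{i>N}\Big(\frac{e\Lambda t}i\Big)^i\le\sum_{i>N}e^{-i}\le e^{-N}.$$

Chebyshev's extremal theorem gives the left inequality below for every polynomial of degree at most $N$ that equals one at zero. The right inequality follows from the tail bound and $c\le\Lambda$:

$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N\le\max_{[\mu,l_f]}|\varphi_N|\le(C+1)\,e^{-cN/(e^2\Lambda)} .$$

Letting $N\to\infty$,

$$\frac c\Lambda\le e^2\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac{15}{\sqrt\kappa-1}.$$

Adding $c\le\Lambda$ to $c(\sqrt\kappa-1)\le15\Lambda$ gives $c\sqrt\kappa\le16\Lambda$. ∎

### B. Proof of Lemma 9

Positivity of $\mu$ and $\nu$ is immediate. By symmetry, it suffices to prove the first inequality in (19).

Let $H=\nabla^2f(x)$ and $\lambda=\underline\sigma/l_g$. Then $A^TA/l_g\succeq\lambda Q$ and

$$\mu=\frac{\lambda\mu_f-\delta_fl_f}{\lambda+l_f}\le\min\{\mu_f,\ \lambda-\delta_f\}.$$

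Thus $h^T(H+\lambda Q)h\ge\mu\|h\|^2$ whenever $Ph=0$ or $Qh=0$.

For any other $h$, let $H_2$ be the compression of $H$ to the orthonormal pair $Ph/\|Ph\|$, $Qh/\|Qh\|$. Its eigenvalues lie in $[-\delta_f,l_f]$, so $\det H_2\ge-\delta_fl_f$. Its first diagonal entry is at least $\mu_f$.

Therefore $H_2+\operatorname{diag}(0,\lambda)$ has a positive diagonal entry and determinant at least $\lambda\mu_f-\delta_fl_f>0$, so it is positive definite. Its largest eigenvalue is at most $\lambda+l_f$. Its smallest eigenvalue is therefore at least $\mu$. ∎
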